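\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\title{Chaos and Multirhythmicity near Stable Non-smooth Mean Field Cycles of Integrate and Fire Networks with Slow Synapses and Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Networks of adapting integrate and fire neurons are often reduced to a planar non-smooth mean field system, in which bursting is a limit cycle that crosses a switching manifold. Here we show that stability of this cycle does not force the network to burst periodically. We treat all-to-all networks of identical neurons with a convex spiking current and spike-triggered adaptation, in the limit of slow synapses and adaptation. We derive the burst-to-burst map at the resolution of a single spike, uniformly in the number of neurons. Besides the Floquet multiplier $\lambda$ of the cycle, this map contains a second multiplier $\kappa$. If $\lambda<1<|\kappa|$, the network stays near the cycle, but its spike counts have positive entropy. At the Hopf boundary equilibrium bifurcation of Nicola and Campbell, $\kappa$ has a model-independent limit along each ray of the bursting wedge, and one ray divides the wedge in two. Near the bifurcation point the spike counts are chaotic on the lower rays. On the upper rays, with the slow limit taken first, the number of coexisting rhythms grows without bound.
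\end{abstract}

\section{Introduction}

Two-dimensional integrate and fire neurons, such as the Izhikevich \cite{Izh}, adaptive exponential \cite{AdEx} and quartic \cite{Touboul} models, combine a spiking mechanism with an adaptation current. When they excite one another, the population can alternate between firing and silence although no isolated cell does so. Nicola and Campbell derived a planar mean field system for such networks \cite{NC13} and studied its non-smooth bifurcations \cite{NC}. They found that bursting is a stable cycle which crosses a switching manifold. They also found that the bursting region emanates from a codimension two point, the Hopf boundary equilibrium bifurcation (Hopf BEB).

The purpose of such an analysis is to learn what the spiking network does. However, a burst of the network contains a whole number of spikes, while a burst of the mean field system contains a real number of them. The rounding takes place on the switching manifold, where the firing rate vanishes and averaging breaks down. Each rounding error is small, but it alters the next burst, and the Floquet multiplier does not tell us what these errors do in the long run.

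Here we answer this question for identical, all-to-all coupled neurons whose synapses and adaptation are slower than the voltage by a small factor $\eps$. For a cycle with one burst per period and transversal crossings, we find the limiting return map of the network (Theorem \ref{map}). The estimates do not depend on the number of neurons $N$. Between changes in spike count, the map multiplies a common perturbation of the neurons by a number $\kappa$, which in general differs from the Floquet multiplier $\lambda$.

If $\lambda<1<|\kappa|$, then for every $N$ and all small $\eps$ the spike counts are chaotic, with entropy at least $\log|\kappa|-o(1)$ (Theorem \ref{chaos}). If $|\kappa|<1$ and $\lambda\ne1$, a self-coupled neuron has at least $m$ coexisting rhythms for any integer $m<(1-\kappa)/|1-\lambda|$ (Theorem \ref{multi}). Both behaviors occur in the full network near the Hopf BEB, for every smooth model with $F''>0$ whose spike threshold lies above the reset and below the peak and the reversal potential. In fact, one of them occurs along all but one of the rays between the rheobase line and the tangent to the Hopf curve (Theorem \ref{beb}). These effects change the slow variables by $O(\eps)$, so they are compatible with the mean field predictions for amplitude and period.

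Chaotic and multirhythmic bursting have been seen numerically in models of single parabolic bursters \cite{Canavier,Butera,Newman}. We compare our results with this and other earlier work in the Discussion.

\section{The Network and its Mean Field System}

\subsection{The Full Network}

We measure time on the scale of the slow variables. For $i=1,\dots,N$,
\begin{gather}
\eps\dot v_i=G(v_i,s,w_i):=F(v_i)-w_i+I+gs(e_r-v_i),\qquad \dot s=-\frac{s}{\tau_s},\qquad \dot w_i=-\frac{w_i}{\tau_w},\label{net}\\
v_i=v_{peak}\quad\Longrightarrow\quad v_i\to v_{reset},\quad w_i\to w_i+\eps\hat w,\quad s\to s+\eps\hat s/N.\nonumber
\end{gather}
Here $F$ is smooth with $F''>0$, and $g,\tau_s,\tau_w,\hat s,\hat w>0$. This is the network of \cite{NC} without subthreshold adaptation, with time constants $\tau_s/\eps,\tau_w/\eps$ and jumps $\eps\hat s,\eps\hat w$. We write $x=(s,w)$ and $x_i=(s,w_i)$. A bar over a variable denotes its mean over the neurons, and $\one=(1,\dots,1)$. The synchronous solutions for any $N$ are the solutions for $N=1$.

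\subsection{The Mean Field System}

Define $v^*(s)$ by $F'(v^*)=gs$, so that $H(x)=G(v^*(s),x)$ is the minimum of $G$ over $v$. The mean field system of \cite{NC13,NC} is
\begin{equation}
\dot x=Ax+bR(x),\qquad R(x)=\begin{cases}\left[\int_{v_{reset}}^{v_{peak}}\frac{dv}{G(v,x)}\right]^{-1}&H(x)>0,\\ 0&H(x)\le0,\end{cases}\label{MF}
\end{equation}
where $A=-\mathrm{diag}(1/\tau_s,1/\tau_w)$ and $b=(\hat s,\hat w)$. It does not depend on $\eps$ or $N$. For $H>0$ we define the phase and the phase response by
\[
\phi(v,x)=R\int_{v_{reset}}^v\frac{dv'}{G(v',x)}\in[0,1],\qquad Z=(Z_s,Z_w)=\frac{R\,\nabla G}{G}.
\]
Gradients are taken in $x$ at fixed $v$. Differentiating $1/R$ gives $\int_0^1Z\,d\phi=\nabla R=(R_s,R_w)$.

\begin{lemma}\label{phase}
Suppose $v_{reset}<v^*(s)<v_{peak}$, and put $k=\pi^{-1}\sqrt{F''(v^*(s))/2}$. As $H\to0^+$, uniformly in $v\in[v_{reset},v_{peak}]$ and locally uniformly in $s$ and the parameters,
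\begin{align*}
R&=k\sqrt H\,\big(1+O(H^{1/3})\big),& Z&=\frac RH\big(\sin^2(\pi\phi)\,\nabla H+O(H^{1/3})\big),\\
\nabla R&=-R_w\nabla H+O(\sqrt H),& \nabla\phi&=\frac1{4\pi H}\big(\sin(2\pi\phi)\,\nabla H+O(H^{1/3})\big).
\end{align*}
\end{lemma}

\begin{proof}
Write $G=H+Y^2$, where $Y(v,s)$ is smooth, $Y_v>0$ and $1/Y_v=1/(\pi k)+O(|Y|)$. Let $\Theta=\int_{v_{reset}}^vdv'/G$. Using $Y$ as the integration variable, and setting $Y=-\sqrt H\cot\theta$ with $0<\theta<\pi$, we get
\[
\Theta=\frac{\theta}{\pi k\sqrt H}+O\Big(\log\frac1H\Big),\qquad
\nabla\Theta=-\frac{\theta-\sin\theta\cos\theta}{2\pi kH^{3/2}}\,\nabla H+O\Big(\frac1H\Big).
\]
At $v_{peak}$ we have $\Theta=1/R$ and $\theta=\pi-O(\sqrt H)$. This gives $R$, then $\phi=R\Theta=\theta/\pi+O(H^{1/3})$, and then $\nabla\phi=R\nabla\Theta-\phi R\nabla(1/R)$. The formula for $Z$ follows from $H/G=\sin^2\theta$ and $\nabla G=\nabla H+O(|Y|)$. Finally, the $s$-derivative of $1/R$ at fixed $H$ is $O(H^{-1/2})$ and $H_w=-1$, which gives $\nabla R$.
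\end{proof}

\subsection{The Two Multipliers}

A \emph{bursting cycle} is a $T$-periodic solution $X=(S,W)$ of \eqref{MF}, with $S,W>0$, such that:
\begin{enumerate}
\item There are times $0<t_1<t_2<T$ with $H(X)>0$ on $(t_1,t_2)$ and $H(X)<0$ on $[0,t_1)\cup(t_2,T]$.
\item $\frac{d}{dt}H(X)\neq0$ at $t_1$ and $t_2$.
\item $v_{reset}<v^*(S(t))<v_{peak}$ for all $t$.
\end{enumerate}
Near a crossing we may use $H$ as the independent variable, and by Lemma \ref{phase} the resulting equation is $C^1$ in $s$. Thus nearby solutions are unique and are $C^1$ in their initial values. The vector field is continuous, so the derivative has no jump at a crossing. It solves
\begin{equation}
\dot\xi=A\xi+b\,(\nabla R\cdot\xi),\label{var}
\end{equation}
whose coefficients are $O(|t-t_j|^{-1/2})$ and hence integrable.

For the solution of \eqref{MF} starting at $(S(0),w)$, let $P(w)$ be the value of $w$ on its return to $s=S(0)$ near time $T$. Let $\Phi(w)=\int R\,dt$ up to that return. Thus the predicted number of spikes per neuron in a burst is $\Phi_0/\eps$, where $\Phi_0=\Phi(W(0))$. The projection onto the section along the flow is
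\[
\Lambda\xi=\xi_w-\frac{\tau_sW(0)}{\tau_wS(0)}\,\xi_s .
\]
We define
\begin{equation}
\lambda=P'(W(0))>0,\qquad \ell=\Phi'(W(0)),\qquad \beta=\Lambda e^{A(T-t_2)}b,\qquad \kappa=\lambda-\beta\ell.\label{kappa}
\end{equation}
One more spike per neuron at the end of a burst moves the return point by about $\eps\beta$. So $\kappa$ is the multiplier that remains when the fractional change in the spike count is taken back at time $t_2$. We also use $\nu=\exp\int_0^T(\hat wR_w-1/\tau_w)\,dt\in(0,1)$.

We describe the network on the same section. Fix $v_0<v_{reset}$ with $G(v_0,X(t))>0$ for all $t$. A \emph{state} is a point with
\[
s=S(0),\qquad w_i=W(0)+\eps y_i,\qquad v_i\in[v_0,v_{peak}).
\]
Let $\|y\|=|\bar y|+\max_i|y_i-\bar y|$, and let $\mathcal U_K$ be the set of states with $\|y\|\le K$. A neuron is \emph{at rest} if $v_i\le v^*(S(t))$, and a state is at rest if all its neurons are. A state \emph{returns} at the first time after $(t_2+T)/2$ at which $s=S(0)$. We write $y^+$ for the new value of $y$, and $n_i$ for the number of spikes fired meanwhile by neuron $i$.

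\section{Analytical Results}\label{analysis}

Throughout this section $X$ is a fixed bursting cycle. The positive constants $c,C$ depend only on the model and on $X$.

\subsection{Passage through the Switching Manifold}

A \emph{test neuron} is a solution of $\eps\dot V=G(V,X(t))$ with the same reset, and with $V\ge v_{reset}$ during the burst. Put $\psi(t)=\eps^{-1}\int_0^tR(X)\,dt'$. Let $n(t)$ count the spikes of a neuron, whether it is a test neuron or belongs to the network. On $(t_1,t_2)$ its \emph{phase lead} is the continuous function
\[
u(t)=n(t)+\phi(v(t),X(t))-\psi(t).
\]
For a test neuron, $\dot u=\chi(\phi,t):=\nabla\phi\cdot\dot X$. With $\tau=t-t_j$, Lemma \ref{phase} gives
\begin{equation}
\chi=\frac{\sin2\pi\phi}{4\pi\tau}+O(|\tau|^{-2/3}),\qquad \chi_0(t):=\int_0^1\chi\,d\phi=O(|\tau|^{-2/3}).\label{chi}
\end{equation}

\begin{lemma}\label{count}
On any subinterval of $[0,T]$, the number of spikes of a test neuron differs from the increase of $\psi$ by at most $C$.
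\end{lemma}

\begin{proof}
First take $t\le t_1+\eps^{2/3}$, where $\psi=O(1)$ and $H\le C\eps^{2/3}$. We have $\eps\dot Y=Y_v(H+Y^2)+O(\eps)$. Thus $Y$ can increase through $0$ only when $t\ge t_1-C\eps$, and it needs a time at least $c\eps^{2/3}$ to go from $0$ to $\eps^{1/3}$. Hence there are $O(1)$ spikes. The same argument applies for $t\ge t_2-\eps^{2/3}$.

Between these times we must bound the change in $u$. By \eqref{chi} it is enough to bound $\int e^{2\pi i(u+\psi)}\tau^{-1}dt$ near each $t_j$. Integrate by parts, using $\dot\psi=R/\eps$. The factor $\eps e^{2\pi iu}/(R\tau)$ is $O(\eps|\tau|^{-3/2})$ and its derivative is $O(\eps|\tau|^{-5/2})$. Both contribute $O(1)$ on $|\tau|\ge\eps^{2/3}$.
\end{proof}

Next we show that, near the switching manifold, an $O(\eps)$ change in the input is dominated by an $O(\eps)$ change of time.

\begin{lemma}\label{shift}
There are $C_1,C_2,\eta_0>0$ with the following property. For $j=1,2$ and $M\ge1$, let
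\[
\vartheta_\pm(t)=t\pm M\eps\big((-1)^{j+1}C_1+C_2(t-t_j)\big).
\]
If $\eps$ is small, $|t-t_j|\le\eta_0$, $v\in[v_{reset},v_{peak}]$ and $|x-X(t)|\le M\eps$, then
\begin{equation}
\pm\big[\dot\vartheta_\pm\,G(v,X(\vartheta_\pm(t)))-G(v,x)\big]\ge M\eps.\label{super}
\end{equation}
\end{lemma}

\begin{proof}
At $t=t_j$ and $v=v^*$ we have $\partial_tG(v,X(t))=\frac d{dt}H$, which has the sign $(-1)^{j+1}$. So for $|t-t_j|\le2\eta_0$ and $v$ in a small neighborhood of $v^*(S(t_j))$, we have $(-1)^{j+1}\partial_tG\ge c$ and $G\ge-C\eta_0$. Outside this neighborhood $G\ge c$.

If $C_2\eta_0\le C_1/2$, the left side of \eqref{super} is at least $M\eps(cC_1/2-CC_2\eta_0-C)$ in the first case. It is at least $M\eps(cC_2-CC_1-C)$ in the second. Choose $C_1$ large, then $C_2$ large, and then $\eta_0$ small.
\end{proof}

We may assume that $G\ge c$ on $[v_0,v_{reset}]$ and at $v_{peak}$ when $|t-t_j|\le2\eta_0$. There the \emph{lifted voltage}
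\[
\mathbf v=n(t)+\frac{v-v_{reset}}{v_{peak}-v_{reset}}
\]
is continuous and has a right derivative everywhere. Let $V$ be a test neuron, let $m$ be an integer, and suppose $|x_i-X|\le M\eps$. Comparing right derivatives at a time of contact, we see from \eqref{super} that each of the inequalities
\begin{equation}
\mathbf v_i\ge\mathbf V\circ\vartheta_-+m,\qquad \mathbf v_i\le\mathbf V\circ\vartheta_++m\label{order}
\end{equation}
persists, once it holds, for as long as $|t-t_j|\le\eta_0$.

\subsection{The Averaged Equations within a Burst}\label{avsec}

Put $D_i=n_i(t)-\psi(t)$, and define $z_0,\dots,z_N$ by
\[
s=S+\eps(z_0+\hat s\bar D),\qquad w_i=W+\eps(z_i+\hat wD_i).
\]
The jumps cancel, so $z$ is continuous and satisfies exactly
\begin{equation}
\tau_s\dot z_0=-z_0-\hat s\bar D,\qquad \tau_w\dot z_i=-z_i-\hat wD_i,\qquad z_0(0)=0,\quad z_i(0)=y_i.\label{z}
\end{equation}
During the burst, $\phi_i$ is the fractional part of $u_i+\psi$, and $D_i=u_i-\phi_i$. Since $G$ is affine in $x$,
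\begin{equation}
\dot u_i=Z_s(\phi_i,t)(z_0+\hat s\bar D)+Z_w(\phi_i,t)(z_i+\hat wD_i)+\chi(\phi_i,t).\label{uexact}
\end{equation}
Note that $D_j=u_i-\phi_i+\lfloor\phi_i+u_j-u_i\rfloor$. Averaging over $\psi$ modulo $1$ therefore replaces $D_i$ by $u_i-\frac12$ in \eqref{z}, and replaces \eqref{uexact} by
\begin{gather}
\dot u_i=R_s(z_0+\hat su_i)+R_w(z_i+\hat wu_i)+\frac1N\sum_j\Gamma(t,u_j-u_i)+\Gamma_0(t),\label{u}\\
\Gamma(t,d)=\hat s\int_0^1Z_s\,\lfloor\phi+d\rfloor\,d\phi,\qquad \Gamma_0=\chi_0-\int_0^1(b\cdot Z)\,\phi\,d\phi.\nonumber
\end{gather}
Here $\Gamma_0=O(|t-t_j|^{-2/3})$. The Lipschitz constant of the averaged system in the maximum norm is $O(|t-t_j|^{-1/2})$, uniformly in $N$. Both are integrable.

For solutions that stay bounded, the averaging error on a fixed interval $[t_1+\eta,t_2-\eta]$ is $O(\eps)$, uniformly in $N$. To see this, note that each right side is a mean over $j$ of bounded functions. These are Lipschitz except where $u_i+\psi$ or $u_j+\psi$ is an integer. Divide time into windows, of length $O(\eps)$, on which $\psi$ increases by $1$. Within a window $u$, $z$ and $R$ change by $O(\eps)$. Freezing them, and the explicit $t$, moves the discontinuities by a time $O(\eps^2)$ and changes the integral by $O(\eps^2)$. Summing over the windows and applying Gronwall's inequality proves the claim. In the same way, a test neuron satisfies $\dot u=\chi_0$ up to an error $O(\eps)$ in $u$.

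\subsection{The Return Map}

Let $a_\eps,a'_\eps$ be two numbers, to be specified below. Given $y\in\mathbb R^N$ and $n\in\mathbb Z^N$, solve \eqref{z} on $[0,T]$ and \eqref{u} on $[t_1,t_2]$, with $u_i(t_1)=a_\eps$ and
\[
D_i=0\ \text{ on }[0,t_1],\qquad D_i=u_i-\tfrac12\ \text{ on }(t_1,t_2),\qquad D_i=n_i-\Phi_0/\eps\ \text{ on }[t_2,T].
\]
Define
\[
U_i(y)=u_i(t_2)+\Phi_0/\eps+a'_\eps,\qquad \Psi_i(y,n)=\Lambda\big(z_0+\hat s\bar D,\ z_i+\hat wD_i\big)\big|_{t=T}.
\]
Both maps are Lipschitz in $y$, uniformly in $N$ and $\eps$.

They also have a symmetry. Let $\xi$ solve \eqref{var} with $\xi(0)=(0,1)$, and put $u^\circ=\int_0^t\nabla R\cdot\xi$. Then $\Lambda\xi(T)=\lambda$ and $u^\circ(t_2)=\ell$. Add $cu^\circ$ to every $u_i$ and $c(\xi-bu^\circ)$ to every $(z_0,z_i)$. This gives another solution on $[0,t_2]$, because $\Gamma$ sees only differences. After $t_2$ the added term is $ce^{A(t-t_2)}(\xi(t_2)-b\ell)$. Hence, for all real $c$,
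\begin{equation}
\begin{gathered}
U(y+c\one)=U(y)+c\ell\one,\qquad \Psi(y+c\one,n)=\Psi(y,n)+c\kappa\one,\\
\Psi(y,n+\one)=\Psi(y,n)+\beta\one.
\end{gathered}\label{sym}
\end{equation}

\begin{theorem}\label{map}
For any bursting cycle there are a constant $C_0$ and bounded numbers $a_\eps,a'_\eps$, independent of $N$, with the following property. Given $K\ge1$ and $\delta>0$, there is $\eps_0>0$ such that for all $\eps<\eps_0$ and all $N$, every state in $\mathcal U_K$ returns, with $x_i-X=O(\eps)$ meanwhile. Moreover:
\begin{enumerate}
\item[(i)] $\|y^+-\lambda\bar y\one-\nu(y-\bar y\one)\|\le C_0$.
\item[(ii)] If the state is at rest, then $n_i=\lfloor U_i(y)\rfloor$ for each $i$ with $\operatorname{dist}(U_i(y),\mathbb Z)\ge\delta$. If all $i$ satisfy this condition, the new state is at rest and $\|y^+-\Psi(y,n)\|\le\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $M\ge K$ large, then $\eta<\eta_0$ with $M\eta^{1/3}$ small, and then $\eps$ small. Terms $o(1)$ tend to zero with $\eps$, uniformly in $N$. We argue up to the first time at which some $|x_i-X|$ exceeds $M\eps$. Step 3 shows that this does not happen before the return.

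\emph{Step 1: two test neurons.} Let $V$ be the test neuron with $V(0)=v_{reset}$. Let $V'$ be the one obtained by integrating backwards from the value $v^*$ at time $t_2+2\eta_0$, with its count set to $0$ at that time. On $[t_2+\eta/4,t_2+3\eta/2]$ it lies within $o(1)$ of the larger zero of $G(\cdot,X(t))$, which attracts in backward time. By Section \ref{avsec}, their phase leads on $[t_1+\eta,t_2-\eta]$ are
\[
u_V(t)=a_\eps+\int_{t_1}^t\chi_0+o(1),\qquad u_{V'}(t)=1-\frac{\Phi_0}\eps-a'_\eps-\int_t^{t_2}\chi_0+o(1).
\]
We define $a_\eps$ and $a'_\eps$ by requiring these to be exact at $(t_1+t_2)/2$. They are bounded by Lemma \ref{count}. Within $2\eta$ of $t_j$ we have $\dot\psi\le C\sqrt\eta/\eps$, so the time changes $\vartheta_\pm$ alter $\psi$ by $O(M\sqrt\eta)$ there.

\emph{Step 2: rough bounds.} Before $t_1-\eta$ and after $t_2+\eta$ we have $H\le-c\eta$. There a neuron at rest stays at rest and approaches the smaller zero of $G$. Each neuron therefore fires at most once in each of these stretches.

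At $t_1-\eta$ all voltages exceed $v_{reset}$, and $\mathbf V\circ\vartheta_--1\le\mathbf v_i\le\mathbf V\circ\vartheta_++2$. By \eqref{order} and Lemma \ref{count}, $|D_i|\le C$ on $[0,t_1+\eta]$. Similarly, at $t_2-\eta$ we enclose $\mathbf v_i$ between the nearest integer translates of $\mathbf V'\circ\vartheta_\mp$. This shows that $D_i$ changes by at most $C$ after $t_2-\eta$.

\emph{Step 3: proof of (i).} We have $|\Gamma(t,d)-\hat sR_sd|\le\hat s\int_0^1|Z_s|\,d\phi$ for all $d$. Put $\xi_0=z_0+\hat s\bar u$ and $\xi_i=z_i+\hat wu_i$. The averaged system becomes
\[
\dot\xi_0=-\xi_0/\tau_s+\hat s(R_s\xi_0+R_w\bar\xi),\qquad \dot\xi_i=-\xi_i/\tau_w+\hat w(R_s\xi_0+R_w\xi_i),
\]
plus a forcing whose integral in the maximum norm is at most $C$.

Consider the unforced system on $[0,T]$, with $\xi_0(0)=0$ and $\xi_i(0)=y_i$. The terms containing $\nabla R$ contribute $O(K\sqrt\eta)$ outside $[t_1+\eta,t_2-\eta]$. Together with Step 2 and \eqref{z}, this shows that $(x_i-X)/\eps$ differs from the unforced $(\xi_0,\xi_i)$ by at most $C$, independently of $K$ and $M$. Taking $M$ to be a large multiple of $K$ rules out the exit time.

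The return thus occurs at time $T+O(\eps)$, and $y_i^+=\Lambda(x_i-X)/\eps+O(\eps)$ there. In the unforced system, $(\xi_0,\bar\xi)$ solves \eqref{var}, while $\xi_i-\bar\xi$ is multiplied by $\nu$. This proves (i).

\emph{Step 4: the start of the burst.} Now let the state be at rest. On $[t_1-\eta,t_1-\eta/2]$, both $v_i$ and $V\circ\vartheta_\pm$ lie within $o(1)$ of the smaller zero of $G$, where $G_v<0$. By \eqref{super}, the difference $v_i-V\circ\vartheta_+$ decreases at a rate at least $M$ while it is positive. So does $V\circ\vartheta_--v_i$. Hence
\[
\mathbf V\circ\vartheta_-\le\mathbf v_i\le\mathbf V\circ\vartheta_+
\]
at $t_1-\eta/2$, and by \eqref{order} also at $t_1+\eta$. It follows that $u_i(t_1+\eta)=a_\eps+O(M\eta^{1/3})+o(1)$. We now apply averaging, and then Gronwall's inequality with the integrable Lipschitz constant. Up to $t_2-\eta$, the true $(u,z)$ is within $O(M\eta^{1/3})+o(1)$ of the solution that defines $U$.

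\emph{Step 5: the end of the burst.} Suppose $m+\delta\le U_i(y)\le m+1-\delta$ for an integer $m$. At $t_2-\eta$ we have $u_i-u_{V'}=U_i(y)-1+O(M\eta^{1/3})+o(1)$. If $M\eta^{1/3}$ is small compared with $\delta$, then
\[
\mathbf V'\circ\vartheta_-+m-1\le\mathbf v_i\le\mathbf V'\circ\vartheta_++m
\]
at that time, and hence until $t_2+\eta$.

After $t_2+\eta/2$, both bounds follow the larger zero of $G$, where $G_v>0$. A neuron with count $m-1$ lies above the lower bound, and by \eqref{super} it moves away from that bound at a rate at least $M$. By time $t_2+3\eta/4$ it has either fired or reached a region where $G$ has a positive lower bound independent of $\eps$. In the latter case it fires within a further time $O(\eps)$. Likewise, a neuron with count $m$ that is not at rest moves away from the upper bound and comes to rest.

So neuron $i$ is at rest with count $m$ at time $t_2+\eta$, and $n_i=m$. If this holds for all $i$, then $D_i=n_i-\Phi_0/\eps$ from that time on. Since $z$ changes by $O(M\eta)$ on $[t_2-\eta,t_2+\eta]$, equation \eqref{z} gives $y^+=\Psi(y,n)+O(M\eta^{1/3})+o(1)$. This proves (ii).
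\end{proof}

For the resting states in (ii) that satisfy the distance condition, all spikes occur while $G(v_{peak},x_i)>0$, and none occurs near the return. For $N=1$ the return map is therefore continuous at these states.

\section{Dynamics of the Spike Counts}

For $N=1$, equation \eqref{sym} shows that the limiting map is
\begin{equation}
y\mapsto\kappa y+\beta\lfloor\ell y+p_\eps\rfloor+q_\eps,\label{saw}
\end{equation}
with $p_\eps\in[0,1)$ and $q_\eps$ bounded. Its mean slope is $\lambda$, but every branch has slope $\kappa$.

\subsection{Chaotic Bursting ($\lambda<1<|\kappa|$)}

If $\lambda<1$, Theorem \ref{map}(i) gives $\|y^+\|\le\max(\lambda,\nu)\|y\|+C_0$. Thus there is $K_0$ such that, for each $K\ge K_0$ and small $\eps$, the set $\mathcal U_K$ is mapped into itself. Its solutions stay within $O(\eps)$ of the orbit of $X$ forever. Their behavior inside this set is governed by $\kappa$.

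\begin{theorem}\label{chaos}
Let a bursting cycle have $\lambda<1<|\kappa|$. Fix $K\ge K_0$, $0<\omega<\log|\kappa|$ and $d>0$. For all sufficiently small $\eps$ and all $N$, the following hold.
\begin{enumerate}
\item[(i)] The return map has a compact invariant set of synchronous states in $\mathcal U_K$, on which it is continuous and has topological entropy at least $\omega$. The number of spike count sequences of length $l$ produced by these states grows with $l$ at an exponential rate at least $\omega$.
\item[(ii)] Let $l$ be the least positive integer with $d|\ell||\kappa|^{l-1}\ge2$. For every resting state in $\mathcal U_K$ there is $c\in[-d,d]$ such that adding $\eps c$ to all the $w_i$ changes a spike count within the next $l$ bursts.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\beta\ell=\lambda-\kappa\ne0$.

(i) We may take $N=1$. It suffices to show that every sequence $\eps\to0$ has a subsequence on which the claim holds. We may therefore assume that $p_\eps$ and $q_\eps$ converge. Let $f$ be the map \eqref{saw} with the limiting values. Away from its discontinuities it maps $[-K,K]$ into itself.

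Choose $j$ such that $m=\lfloor|\kappa|^j/6\rfloor-2>e^{\omega j}$. Only finitely many points of $[-K,K]$ reach a discontinuity in fewer than $j$ steps. Divide $[-K,K]$ into closed cells of a common length $d_0$, so small that each cell contains at most one such point. Each cell $J$ then contains a closed interval $J'$ of length $d_0/3$ that is free of them. On $J'$ the map $f^j$ is affine with slope $\kappa^j$. So the interior of $f^j(J')$ contains $m$ pairwise disjoint cells, which we call the successors of $J$.

For small $\eps$, the $j$th iterate of the true return map is continuous on the rectangle $[v_0,v^*(S(0))]\times J'$. It takes values in the resting states, and its $y$-component is uniformly close to $f^j$. Hence it maps a curve crossing this rectangle in the $y$ direction to a curve crossing the rectangle of each successor. By compactness, every infinite chain of successors is followed by some state.

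These states and their first $j-1$ images form a compact invariant set. Two different chains from the same cell first differ at cells a distance at least $d_0$ apart. So the entropy is at least $j^{-1}\log m>\omega$.

Now suppose that two of these orbits have the same first $l$ spike counts. Their differences in $y$ satisfy $|\Delta_{i+1}-\kappa\Delta_i|\le2\delta$ for $i<l$. Therefore
\[
|\Delta_i|\le2K|\kappa|^{i-l}+\frac{2\delta}{|\kappa|-1}.
\]
For small $\delta$ this is less than $d_0$ when $i\le l-l_0$, where $l_0$ does not depend on $l$. Thus at least $m^{\lfloor(l-l_0)/j\rfloor}$ sequences of counts occur.

(ii) Suppose instead that all $c\in[-d,d]$ give the same counts in the first $l$ bursts. Let $y^j(c)$ be the value of $y$ after $j$ returns, and put $d_j=d(1-j/(2l))$. We apply Theorem \ref{map} on $\mathcal U_{K+d}$ with $\delta$ small. We claim that for $|c|\le d_j$ the $j$th state is at rest and
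\[
y^j(c)=y^j(0)+c\kappa^j\one+O(\delta).
\]
This holds for $j=0$. If it holds for some $j<l$, then \eqref{sym} gives
\begin{equation}
U_i(y^j(c))=U_i(y^j(0))+c\ell\kappa^j+O(\delta).\label{spread}
\end{equation}
Suppose this number were within $\delta$ of an integer for some $i$ and some $|c|\le d_{j+1}$. Change $c$ by $\pm\min\{d/(2l),1/(4|\ell\kappa^j|)\}$. The two new values lie on opposite sides of that integer, at distance at least $\delta$ from $\mathbb Z$. They give different counts, contrary to our assumption.

So Theorem \ref{map}(ii) applies to all neurons when $|c|\le d_{j+1}$, and \eqref{sym} gives the claim for $j+1$. It also follows that the integer part of \eqref{spread} is constant on $|c|\le d_{j+1}$. For $j=l-1$ this requires $d|\ell||\kappa|^{l-1}\le1+O(\delta)$, a contradiction.
\end{proof}

Part (ii) makes no assumption of synchrony. The hypothesis $\lambda<1<|\kappa|$ is open in the parameters and does not involve $\eps$.

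\subsection{Coexisting Rhythms ($|\kappa|<1$)}\label{multisec}

A \emph{rhythm with $m$ spikes} is a nonempty compact set of resting states that is mapped into its own interior, and on which every neuron fires exactly $m$ times before the return. Rhythms with different spike numbers are disjoint.

Let $|\kappa|<1$, $\lambda\neq1$ and $N=1$. For each integer $n$, the contraction $\Psi(\cdot,n)$ has a fixed point $y_n^*$. By \eqref{sym}, $y^*_{n+1}-y^*_n=\beta/(1-\kappa)$. Hence
\begin{equation}
U(y_n^*)-n=-\frac{1-\lambda}{1-\kappa}\Big(n-\frac{\Phi_0}\eps\Big)+c_\eps,\label{prog}
\end{equation}
where $c_\eps$ is bounded and independent of $n$.

Let $m$ be an integer less than $(1-\kappa)/|1-\lambda|$. Then $m$ consecutive terms of \eqref{prog} lie in $[2\delta,1-2\delta]$, for some $\delta>0$ independent of $\eps$. The corresponding $y_n^*$ are bounded. Choose $d>0$ with $|\ell|d\le\delta$. For small $\eps$, Theorem \ref{map}(ii) shows that the resting states with $|y-y_n^*|\le d$ form a rhythm with $n$ spikes. By Brouwer's theorem this rhythm contains a fixed point of the return map. We have proved the following.

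\begin{theorem}\label{multi}
Let a bursting cycle have $|\kappa|<1$ and $\lambda\ne1$, and let $m<(1-\kappa)/|1-\lambda|$ be a positive integer. For $N=1$ and small $\eps$ there are $m$ rhythms with consecutive spike numbers, each containing a periodic solution.
\end{theorem}

For $N>1$ these solutions may be unstable to loss of synchrony. We deal with that in Section \ref{fullsec}.

\section{The Network near the Hopf Boundary Equilibrium Bifurcation ($I=I_{rh},\,g=\bar g$)}

From now on we assume that
\begin{equation}
\tau_w>\tau_s,\qquad v_{reset}<v^*(0)<\min(e_r,v_{peak}).\label{assume}
\end{equation}
The Hopf BEB of \cite{NC} is the point $I_{rh}=-F(v^*(0))$, $\bar g=\hat w/[\hat s(e_r-v^*(0))]$. Put $\mu=I-I_{rh}$, $\alpha=1/\tau_s+1/\tau_w$ and $F_2=F''(v^*(0))$. We let $g\to\bar g^+$ along the ray
\begin{equation}
\mu=\frac{r\,\hat s\hat w\,(e_r-v^*(0))(\tau_w-\tau_s)F_2}{4\pi^2\alpha+r\,\bar g^2\hat s^2\tau_s}\,(g-\bar g),\qquad 0<r\le1.\label{ray}
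\end{equation}
The ray $r=1$ is the tangent to the Hopf curve found in \cite{NC}. The rays thus fill the wedge between this tangent and the line $I=I_{rh}$. In this section $o(1)$ refers to $g\to\bar g^+$.

\subsection{The Rescaled Mean Field System}\label{scalesec}

Let $Q=\nabla H\cdot Ax$. Since $\tau_s\ne\tau_w$, the pair $(H,Q)$ gives coordinates near the origin, in which
\[
\dot H=Q+(\nabla H\cdot b)R,\qquad \dot Q=\nabla Q\cdot Ax+(\nabla Q\cdot b)R.
\]
A direct expansion gives $\nabla Q\cdot Ax=(\mu-H)/(\tau_s\tau_w)-\alpha Q+O(|x|^2)$. Let $x_f$ be the point where $H=Q=0$. Evaluating at $x_f$, define
\[
B=-\nabla Q\cdot b,\qquad R_0=\frac{\nabla Q\cdot Ax}{B},\qquad H_0=\frac{R_0^2}{k^2},\qquad t_0^2=\frac{H_0}{BR_0},\qquad \sigma=\alpha t_0.
\]
Up to factors $1+o(1)$, we have $B=\hat w(1/\tau_s-1/\tau_w)$, $R_0=\mu/[\hat w(\tau_w-\tau_s)]$ and $s_f=\tau_s\hat sR_0$. Using \eqref{ray},
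\[
\nabla H(x_f)\cdot b=\hat s(e_r-v^*(0))(g-\bar g)-\frac{\bar g^2\hat s\,s_f}{F_2}+O(\mu^2)=\frac{2\alpha R_0}{rk^2}\,(1+o(1)).
\]
Thus $g-\bar g$ and $R_0$ are of order $\sigma^2$, and $H_0$ is of order $\sigma^4$.

Set $h=H/H_0$ and $q=t_0Q/H_0$, and use $t/t_0$ as time. For bounded $(h,q)$ we have $x-x_f=O(\sigma^3)$. Lemma \ref{phase} gives $R/R_0=\sqrt{h_+}+O(\sigma^{4/3})$, where $h_+=\max(h,0)$. Hence
\begin{equation}
h'=q+\frac{2\sigma}r\sqrt{h_+}+o(\sigma),\qquad q'=1-\sqrt{h_+}-\sigma q+o(\sigma).\label{scaled}
\end{equation}
For $h>0$, the same lemma shows that the gradient of $R/R_0$ in $(h,q)$ is $\big((1+o(1))/(2\sqrt h),\,o(1)\big)$. The vector $R_0t_0b$ becomes $(0,-1)+o(1)$ in these coordinates.

When $\sigma=0$, the energy $E=\frac12q^2-h+\frac23h_+^{3/2}$ is conserved. Consider the closed orbit that crosses $h=0$ at $q=\pm p$, with $p>0$. On its firing arc, with $\varrho=\sqrt h$,
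\[
q^2=p^2+2\varrho^2-\tfrac43\varrho^3,\qquad 0\le\varrho\le\rho,\qquad p^2=\tfrac23\rho^2(2\rho-3).
\]
Here $\rho>3/2$ increases with $p$. Taking $q\ge0$, define
\[
J_j=\int_0^\rho\varrho^jq\,d\varrho,\qquad L_j=\int_0^\rho\frac{\varrho^j}q\,d\varrho,\qquad \mathcal M=\frac{J_2}{J_0}.
\]
Then $dJ_j/dp=pL_j$. Integrating the derivatives of $q$, $\varrho q$, $\varrho^2q$ and $q^3$ gives
\begin{equation}
L_2=L_1+\frac p2,\qquad L_3=L_2+\frac{J_0}2,\qquad L_4=L_3+J_1,\qquad J_2=J_1+\frac{p^3}6.\label{rel}
\end{equation}
The burst lasts $4L_1$ and the silent phase lasts $2p$, so the period is $4L_2$. Since $\oint q'=0$, we also have $\oint\sqrt{h_+}=4L_2$.

\subsection{The Limiting Multipliers}\label{limsec}

We will see that $\kappa$ tends to
\[
\kappa_0(\rho)=1-4\frac{dL_2}{dp}=-1-4\frac{dL_1}{dp},
\]
which contains no parameter of the model.

\begin{lemma}\label{ell}
There are numbers $\frac32<\rho_1<2<\rho_c<3$ such that:
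\begin{enumerate}
\item[(i)] On $[\rho_1,\infty)$ we have $L_2/L_0>\mathcal M$, and $\mathcal M$ increases from $1$ to $\infty$ with positive derivative. Also $\mathcal M(\rho_c)<24/7$.
\item[(ii)] $|\kappa_0|<1$ on $[\rho_1,\rho_c)$, and $\kappa_0<-1$ on $(\rho_c,\infty)$.
\item[(iii)] $L_1/L_2<7/9$ on $[\rho_1,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $\varrho=\rho\theta$ we have
\[
q^2=\tfrac43\rho^2(1-\theta^3)(\rho-a(\theta)),\qquad a(\theta)=\frac{3(1+\theta)}{2(1+\theta+\theta^2)}.
\]
On $[0,1]$ the function $a$ decreases from $3/2$ to $1$, so $\partial_\rho\log(\rho-a)$ is decreasing in $\theta$. By Chebyshev's covariance inequality, the mean of $\theta^2$ with weight $1/q$ increases with $\rho$, while its mean with weight $q$ decreases.

Thus $L_2/L_0$ has positive derivative. Also $\mathcal M/\rho^2$ decreases from $8/21$ at $\rho=3/2$ to the limit $\frac29\big/\int_0^1\sqrt{1-\theta^3}\,d\theta$. This limit exceeds $1/4$, since the integral is at most $7/8$. Therefore
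\begin{equation}
\rho^2/4<\mathcal M<8\rho^2/21.\label{Mbound}
\end{equation}
So $\mathcal M$ starts at $6/7$ and first equals $1$ at some $\rho_1<2$. Now
\[
\frac{d\mathcal M}{dp}=\frac{pL_0}{J_0}\Big(\frac{L_2}{L_0}-\mathcal M\Big).
\]
The bracket is positive somewhere before $\rho_1$. It has positive derivative at any zero, so it stays positive. The bound on $\mathcal M(\rho_c)$ will follow from \eqref{Mbound} and $\rho_c<3$.

(ii) Differentiating under the integral gives
\[
2\sqrt\rho\,\frac{dL_1}{d\rho}=\int_0^1\frac{1-2a/\rho}{(1-a/\rho)^{3/2}}\,\frac{\theta\,d\theta}{\sqrt{\frac43(1-\theta^3)}}.
\]
For $0<\theta<1$ the first factor is strictly increasing in $\rho$, negative at $\rho=2$ and positive at $\rho=3$. Hence $\kappa_0+1$ changes sign exactly once, from positive to negative, at some $\rho_c\in(2,3)$.

Next, $J_1=p^2L_1+2L_3-\frac43L_4$. With \eqref{rel} this becomes $7J_1-J_0=(3p^2+2)L_2-\frac32p^3$. Differentiating in $p$ gives
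\[
\kappa_0=1-\frac{4p\,(L_2-L_0+p)}{3p^2+2}.
\]
By (i), $L_2>L_0$ for $\rho\ge\rho_1$. Thus $\kappa_0<1$ there.

(iii) We have $q\ge p$ on $[0,3/2]$. On $[3/2,\rho]$, concavity gives $q^2\ge p^2(\rho-\varrho)/(\rho-\frac32)$. Since $J_2\ge J_0$,
\[
\frac{p^3}3=2(J_2-J_1)\ge\int_0^\rho(\varrho-1)^2q\,d\varrho\ge p\Big(\frac38+\frac{\rho-3/2}6\Big).
\]
This gives $p^2\ge9/8$, hence $\rho>7/4$, and hence $p^2\ge5/4$.

On $[3/2,\rho]$ we now have $\varrho-1\ge(3-q^2/p^2)/4$, so $1/(\varrho-1)\le\frac43+\frac23q^2/p^2$. Using $\varrho\,d\varrho/q=-dq/[2(\varrho-1)]$ on this interval,
\[
4L_1\le\frac9{2p}+2\int_0^p\frac{dq}{\varrho-1}\le\Big(\frac{18}5+\frac{28}9\Big)p<7p.
\]
As $4L_2=4L_1+2p$, this proves (iii).
\end{proof}

By \eqref{scaled} and \eqref{rel}, the change in energy over one turn is
\[
\sigma\oint\Big[\frac2r\sqrt{h_+}\big(\sqrt{h_+}-1\big)-q^2\Big]+o(\sigma)=4\sigma J_0\Big(\frac1r-\mathcal M\Big)+o(\sigma).
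\]
The leading term changes sign at the unique $\rho\ge\rho_1$ with $\mathcal M(\rho)=1/r$. So for small $\sigma$ there is a periodic solution that converges to this orbit in the rescaled coordinates. It is a bursting cycle, because $p>0$ and \eqref{assume} holds.

The crossings are uniformly transversal, so the coefficients of the rescaled variational equation converge in $L^1$. Liouville's formula gives
\begin{equation}
\log\lambda=\int_0^T(b\cdot\nabla R-\alpha)\,dt=4\sigma(\mathcal ML_0-L_2)+o(\sigma).\label{lam}
\end{equation}
By Lemma \ref{ell}(i), the cycle is stable and $1-\lambda$ is of order $\sigma$.

By \eqref{kappa}, $\beta\ell$ is the derivative of $\int R\,dt$ over the next burst with respect to a displacement along $b$ at time $t_2$. In the rescaled limit, this is the derivative of $\oint\sqrt{h_+}=4L_2$ with respect to a displacement along $(0,-1)$ at the point $(0,-p)$. That displacement increases $p$ at unit rate. Hence $\beta\ell\to4\,dL_2/dp$, and
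\begin{equation}
\kappa\to\kappa_0(\rho).\label{klim}
\end{equation}

\subsection{Rhythms in the Full Network}\label{fullsec}

Suppose now that $\rho_1\le\rho<\rho_c$, so that $|\kappa_0|<1$. We show that many of the rhythms of Section \ref{multisec} extend to every $N$. Place the section at the point of the silent arc where $q=0$. It is then uniformly transversal in the rescaled coordinates, and $\beta=pBt_0(1+o(1))>0$.

Let $\Omega(t)=-\hat wR_w$. It is positive during the burst, and $\int\Omega\,dt=O(1/\sigma)$. On the cycle $H=O(\sigma^4)$ and $\nabla H\cdot b=O(\sigma^2)$. Lemma \ref{phase} therefore gives $b\cdot\nabla R=o(\sigma)\Omega$ and $\hat sZ_s=\Omega\,(2\sin^2\pi\phi+o(\sigma))$. Thus
\begin{equation}
\Gamma(t,d)=\Omega\Big(d-\frac{\sin2\pi d}{2\pi}+o(\sigma)\Big),\qquad |d|\le1.\label{Gam}
\end{equation}

We first control the differences between neurons. Put $d_i=u_i-\bar u$ and $\zeta_i=(\bar z-z_i)/\hat w$. As long as all $|d_i|\le\frac12$, the averaged system in the burst gives
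\begin{equation}
\dot d_i=\Omega\Big[\zeta_i-d_i+\frac1N\sum_j\frac{\sin2\pi(d_i-d_j)}{2\pi}+o(\sigma)\Big],\qquad \tau_w\dot\zeta_i=d_i-\zeta_i,\label{dev}
\end{equation}
with $d_i(t_1)=0$. By Lemma \ref{ell}(iii), we can choose $d_*$ slightly below $\frac12$, and then $\zeta_*$, so that
\[
\frac{L_1}{L_2}\,d_*<\zeta_*<d_*-\frac29(1-d_*).
\]

Suppose that all $|\zeta_i(0)|\le\zeta_*$. Since $T=O(\sigma)$, we have $|\zeta_i|\le\zeta_*+O(\sigma)$ while all $|d_j|\le d_*$. If $d_i=d_*$ at such a time, the numbers $d_i-d_j$ lie in $[0,1]$ and have mean $d_*$. The minimum of $\sin\theta/\theta$ is $-0.217\ldots>-2/9$, so
\[
\frac{\sin2\pi d}{2\pi}\le\frac29(1-d)\qquad\text{for }0\le d\le1.
\]
The bracket in \eqref{dev} is then at most $\zeta_*-d_*+\frac29(1-d_*)+O(\sigma)<0$. The case $d_i=-d_*$ is symmetric. Hence $|d_i|\le d_*$ throughout the burst.

If all the spike counts are equal, then $\tau_w\dot\zeta_i=-\zeta_i$ outside the burst. In that case
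\begin{equation}
|\zeta_i(T)|\le e^{-T/\tau_w}\zeta_*+\frac{t_2-t_1}{\tau_w}\,d_*=\zeta_*-\frac T{\tau_w}\Big(\zeta_*-\frac{L_1}{L_2}d_*+o(1)\Big)<\zeta_*.\label{trap}
\end{equation}

We next control the means. The variables $(\bar u,z_0,\bar z)$ satisfy the averaged system for $N=1$, with the extra term
\[
\mathcal E=\frac1{N^2}\sum_{i,j}\Gamma(t,u_j-u_i)
\]
in \eqref{u}. The leading part of \eqref{Gam} is odd in $d$. So $\mathcal E=o(\sigma)\Omega$ and $\int|\mathcal E|\,dt=o(1)$.

The resulting changes $\delta u$ and $\xi=\delta z+b\,\delta u$ satisfy \eqref{var} with the forcing $b\mathcal E$, together with $\frac d{dt}\delta u=\nabla R\cdot\xi+\mathcal E$. In the rescaled coordinates the propagator is bounded, and $R_0t_0b$ has size of order one. Hence $R_0t_0\xi=o(1)$ in these coordinates, and $\delta u=o(1)$. Writing $U^1,\Psi^1$ for the maps with $N=1$, we obtain
\begin{equation}
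\bar U(y)=U^1(\bar y)+o(1),\qquad \bar\Psi(y,n\one)=\Psi^1(\bar y,n)+o(\beta).\label{mean}
\end{equation}
These errors are uniform in $N$, $\bar y$, $n$ and $\eps$.

Let $d=(\frac12-d_*)/5$, and consider the integers $n$ with $|U^1(y_n^*)-n-\frac12|\le d$. By \eqref{prog} and \eqref{lam}, there are at least $c/\sigma$ of them. For each one, let $\mathcal T_n$ be the set of resting states with
\[
|\bar y-y_n^*|\le d\beta,\qquad \max_i|y_i-\bar y|\le\hat w\zeta_*.
\]
Since $|\beta\ell|=|\lambda-\kappa|<2$, on this set $|U_i-n-\frac12|\le d_*+4d=\frac12-d$ for every $i$. So every $\lfloor U_i\rfloor$ equals $n$.

By \eqref{mean}, $|\bar\Psi-y_n^*|\le|\kappa|d\beta+o(\beta)<d\beta$. By \eqref{trap}, $|\Psi_i-\bar\Psi|=\hat w|\zeta_i(T)|<\hat w\zeta_*$. Once $g$ is fixed, these inequalities hold with margins independent of $N$ and $\eps$, and all the $\mathcal T_n$ lie in one $\mathcal U_K$. Theorem \ref{map}(ii) then shows that each $\mathcal T_n$ is a rhythm when $\eps$ is small.

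When $\rho>\rho_c$, Theorem \ref{chaos} applies instead, by \eqref{lam}, \eqref{klim} and Lemma \ref{ell}(ii). Setting $r_c=1/\mathcal M(\rho_c)$, we can summarize this section as follows.

\begin{theorem}\label{beb}
There is an absolute constant $r_c\in(7/24,1)$ with the following property. Let $F$ be smooth with $F''>0$, assume \eqref{assume}, and fix $r\in(0,1]$ with $r\ne r_c$. At every point of the ray \eqref{ray} with $g-\bar g>0$ sufficiently small, the mean field system has a stable bursting cycle. For each such point there is $\eps_0>0$ such that, for all $\eps<\eps_0$ and all $N\ge1$:
\begin{enumerate}
\item[(i)] If $r<r_c$, then $\kappa<-1$, so Theorem \ref{chaos} applies. In particular, the spike counts of the network have positive entropy within $O(\eps)$ of the cycle.
\item[(ii)] If $r>r_c$, the network has at least $c\,(g-\bar g)^{-1/2}$ rhythms with different spike numbers within $O(\eps)$ of the cycle. The constant $c>0$ does not depend on $g$, $\eps$ or $N$.
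\end{enumerate}
\end{theorem}

\section{Discussion}

A non-smooth cycle of the mean field system carries two multipliers. The condition $\lambda<1$ keeps the network near the cycle, while $\kappa$ governs how the spike counts respond to a perturbation. The difference $\beta\ell$ between them arises at the switching manifold, and it does not vanish as $\eps\to0$ or as $N\to\infty$. Both multipliers come from the planar variational equation \eqref{var}. So $\kappa$ can be tracked in an ordinary continuation of the mean field system, without simulating the network.

The bursts studied here are of parabolic type. Such bursts were analyzed by Ermentrout and Kopell \cite{EK}, by Baer, Rinzel and Carrillo \cite{BRC} through averaged slow equations, and by Soto-Trevi\~no, Kopell and Watson \cite{SKW}. The reduction of networks with slow synapses to rate equations goes back to \cite{Erm}. Desroches, Krupa and Rodrigues \cite{DKR} showed how canards add spikes to a parabolic burst, and our test neuron $V'$ plays the part of such a canard. Simpson \cite{Simpson} treated a codimension one bifurcation of planar systems with the square root singularity of \eqref{MF}. Nicola and Campbell \cite{NC26} recently used the phase $\phi$ to refine the mean field approximation for neurons that stay above threshold, and left epochs of quiescence open.

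The closest earlier work is that of Butera \cite{Butera} and Newman and Butera \cite{Newman}, who followed up the coexisting attractors reported in \cite{Canavier}. Using numerical return maps of single cells, they traced multirhythmicity to the addition of spikes, and argued that arbitrarily many rhythms can coexist in suitable limits. That mechanism is theirs. To our knowledge, the formula \eqref{kappa}, the limit theorem uniform in $N$, and the proofs of chaos and multirhythmicity in the network are new.

The situation differs from that of square wave bursters. There Terman \cite{Terman} found chaos at spike-adding transitions, but Lee and Terman \cite{LT} proved uniqueness and stability of the burst for all small $\eps$ outside a very small set. In Theorem \ref{chaos}, chaos is present for every small $\eps$. Maps of the form \eqref{saw} also describe round-off in digital control, where Haller and St\'ep\'an \cite{HS} studied them under the name micro-chaos. Among our tools, the averaging within a burst is the usual one for weakly coupled oscillators \cite{HI}. The covering argument is in the spirit of \cite{MS}, and the energy balance is the Pontryagin--Melnikov method.

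Our results have several limits. The chaos we prove is topological, with sensitivity at any fixed resolution. We have not excluded stable orbits whose basins have width $o(\eps)$. We give no value for $\eps_0$, and it is not uniform as the Hopf BEB is approached. In particular, we make no claim about the fitted CA3 parameters used in \cite{NC}. Finally, Theorem \ref{multi} allows $\lambda>1$, in which case an unstable mean field cycle would carry attracting rhythms of a self-coupled neuron. We do not know whether \eqref{MF} has such a cycle.

\end{document}
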